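# Worst-Case Size of the Efficient Set in Bicriteria Network Location Problems with Sum and Center Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

No algorithm can list the efficient locations of a multicriteria problem in less time than the length of the list. We determine the worst-case number of efficient subedges on undirected networks with $n$ nodes and $m\ge n$ edges, for all ten pairs of weighted median, anti-median, center and anti-center objectives. Depending on the pair, it is $\Theta(mn)$, $\Theta(mn^2)$, $\Theta(m^2n)$ or $\Theta(m^2n^2)$. Hence the $O(m^2n^2)$ bound of Hamacher, Labbé, Nickel and Skriver for listing all efficient subedges cannot be improved, even for two center objectives. The three larger lower bounds use locations with tied objective values. With a third objective, $\Omega(m^2n^2)$ holds on an open set of instances.

We also count the segments of the nondominated frontier, where ties play no role. The worst case is $\Theta(mn)$ for two medians. It is $\Theta(mn\,\alpha(n))$ whenever one objective is an anti-median, where $\alpha$ is the inverse Ackermann function.

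Keywords: Multicriteria, Semi-obnoxious, Facility Location, Networks, Lower Bounds.

## 1 Introduction

A semi-obnoxious facility is wanted nearby by some people and far away by others. Multicriteria models express this through pull objectives (median, center) and push objectives (anti-median, anti-center), and present the decision maker with all efficient locations. We ask how long this answer can be.

Hamacher, Labbé and Nickel [4] solve the network problem with several medians. Hamacher, Labbé, Nickel and Skriver [5] admit all four objective types. For a fixed number of objectives, their general method makes $O(m^2n^2)$ constant-time comparisons of subedges. For two objectives, they compute the nondominated frontier in $O(mn\log n)$ time using Hershberger's algorithm [7], and obtain the efficient set as its preimage. Related models are treated by Ramos *et al.* [9] and by Colebrook and Sicilia [2, 3]. We know of no published worst-case lower bounds for the sizes of the two sets.

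Table 1 shows our results.

| Objectives | Efficient subedges | Frontier segments | Lower bounds in |
|---|---|---|---|
| median, median | $\Theta(mn)$ | $\Theta(mn)$ | Theorem 3 |
| anti-center, median | $\Theta(mn^2)$ | $\Omega(mn)$ | Theorems 3, 6 |
| anti-center, anti-center | $\Theta(mn^2)$ | $\Omega(n^2)$ | Theorem 6 |
| anti-median, any of the four types | $\Theta(m^2n)$ | $\Theta(mn\,\alpha(n))$ | Theorems 4, 5 |
| center, median or anti-center | $\Theta(m^2n)$ | $\Omega(mn)$ | Theorem 7 |
| center, center | $\Theta(m^2n^2)$ | $\Omega(mn)$ | Theorem 7 |

Table 1: Worst-case sizes for $n\le m\le\binom n2$. The frontier always has $O(mn\,\alpha(n))$ segments.

There are three consequences for the methods of [5].

- The bound of the general method is attained already by two centers.
- With an anti-median, the factor $\log n$ in the frontier computation can at best be lowered to $\alpha(n)$.
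- For every pair except two medians, listing the preimage of the frontier can take polynomially longer than computing the frontier.

The factor $\alpha$ comes from the segments of Wiernik and Sharir [10]. The idea of repeating such segments along convex polygons appears in Aronov and Sharir [1]. The additional difficulty here is that all $\Theta(mn)$ linear pieces must be controlled by only $O(m)$ lengths and weights.

Section 2 fixes the notation. Section 3 proves the upper bounds and introduces the network used in all lower bounds. Sections 4 and 5 treat sum and center objectives, and Section 6 states what remains open.

## 2 Problem formulation and definitions

Let $G(\mathcal V,\mathcal E)$ be a connected, simple, undirected network with positive edge lengths and shortest-path distance $d$. The facility may be placed at any point $x$ of an edge. Each objective $f^q$ has its own positive node weights $w_i$ and is minimized. The **median**, **anti-median**, **center** and **anti-center** objectives are, respectively,

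$$\sum_i w_i d(x,v_i),\qquad -\sum_i w_i d(x,v_i),\qquad \max_i w_i d(x,v_i),\qquad -\min_i w_i d(x,v_i).$$

In the classification used in [5] they are written $\sum$, $\sum_{obnox}$, $\max$ and $\max_{obnox}$. The first two are the sum objectives. Except in Section 5.4, $f=(f^1,f^2)$.

**Definition 1** *A point $x$ is **efficient** if $f(x')\le f(x)$ implies $f(x')=f(x)$. It is **strictly dominated** if some point is strictly better in every objective.*

The efficient set is $\mathcal X_{Par}$, and the **frontier** is $\mathcal Z_{Par}=f(\mathcal X_{Par})$.

**Definition 2** *Let $\xi$ be the number of maximal efficient subedges, summed over all edges. Let $\zeta$ be the least number of segments whose union is $\mathcal Z_{Par}$. Subedges and segments may be open, half-open, closed or single points.*

Worst cases are taken over networks with at most $n$ nodes and at most $m$ edges, where $n\le m\le\binom n2$ and $n$ is large.

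Every edge splits into $O(n)$ **linear pieces** on which both objectives are affine. This is standard; see [5, 8]. On an edge, a median is concave, while an anti-median and an anti-center are convex.

We use two facts about $k$ nonvertical segments in the plane. Their lower envelope has $O(k\alpha(k))$ pieces [6]. For every $k$ there are $k$ such segments, no two overlapping, whose lower envelope has $\Omega(k\alpha(k))$ pieces [10]. Also, $\alpha(k)=\Theta(\alpha(n))$ when $k$ and $n$ are polynomially related.

### 2.1 Example

The following configuration in criterion space is realized by networks in Section 5.3. Let $\Gamma$ be a finite set of multiples of 4, and suppose that $(z,-z)$ is attained for each $z\in\Gamma$. Suppose also that every attained vector either has coordinate sum at least 1, or is componentwise at least

$$(z+2\delta,\,-z-\delta)\qquad\text{for some } z\in\Gamma,\ \delta\ge0. \tag{1}$$

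Consider the line of coordinate sum 1, and let $z_0\in\Gamma$. The vector $(z_0+\frac12,-z_0+\frac12)$ is strictly dominated by $(z_0,-z_0)$.

In contrast, no vector (1) is at most $(z_0+3,-z_0-2)$. The coordinate sums would give $\delta\le1$, the first coordinates $z\le z_0$, and the second coordinates $z\ge z_0+1$. So every passage of an edge along the whole line produces $|\Gamma|$ separate efficient subedges.

## 3 General bounds and a general construction

### 3.1 The easy part: upper bounds

A **critical value** of $f^q$ is its value at a node, or at an interior point of an edge where its slope increases.

**Lemma 1** *Let $x,x'$ be efficient points of one linear piece, with an inefficient point between them. Then for some $q$, a critical value of $f^q$ lies strictly between $f^q(x)$ and $f^q(x')$.*

**Proof:** We have $f(x)\ne f(x')$, so we may assume $f^1(x)<f^1(x')$ and $f^2(x)>f^2(x')$. Some combination $g=\kappa_1f^1+\kappa_2f^2$ with $\kappa_1,\kappa_2>0$ has a constant value $\gamma$ on the piece. Minimize $g$ over the compact set
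$$\{y:\ f^1(y)\le f^1(x'),\ f^2(y)\le f^2(x)\}.$$
This set contains a point dominating the inefficient point, so the minimum is below $\gamma$. A minimizer $y$ dominates neither $x$ nor $x'$. Therefore
$$f^1(x)<f^1(y)<f^1(x'),\qquad f^2(x')<f^2(y)<f^2(x).$$
In particular, $y$ is a local minimizer of $g$ on the network.

Choose $y$ to be the first minimizer along some edge. Suppose it is not a node and neither slope increases there. Then $g$ is concave near $y$, hence constant near $y$, which contradicts the choice of $y$. ■

**Theorem 1** *The upper bounds on $\xi$ in Table 1 hold.*

**Proof:** Split each edge into at most $\pi$ parts, on each of which one fixed objective is strictly monotone or constant. We can take $\pi=3$ unless both objectives are centers, and $\pi=O(n)$ in that case.

Along the efficient points of one part, both objectives are monotone. Hence a critical value can separate consecutive efficient subedges at most once per part. If the two objectives have $C$ critical values in total, Lemma 1 gives
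$$\xi=O(m(n+\pi C)).$$

A median has at most $n$ critical values, and every objective has $O(mn)$. An anti-center has only $O(n^2)$. To see this, put $\Phi_u(r)=\min_i w_i(d(u,v_i)+r)$. At distance $r$ from $u$ on an edge $uv$ of length $l$, the anti-center is $-\min\{\Phi_u(r),\Phi_v(l-r)\}$. Each $\Phi_u$ is strictly increasing and has fewer than $n$ breakpoints. Each edge contributes at most one further value, where the two terms agree. The value at the nodes is 0.

Substituting these counts gives all ten bounds. ■

**Theorem 2** *For every pair, $\zeta=O(mn\,\alpha(n))$. For two medians, $\zeta=O(mn)$. Moreover, with $\pi$ as above,*
$$\xi=O(m(n+\pi\zeta)).\tag{2}$$

**Proof:** The first bound follows from the envelope construction of [5]. The function $z\mapsto\min\{f^2(x):f^1(x)\le z\}$ is the lower envelope of the images of the $O(mn)$ linear pieces and of horizontal rays from their endpoints. Each piece or vertex of this envelope contributes at most one segment to $\mathcal Z_{Par}$.

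Cutting the efficient subedges at the ends of linear pieces gives $\zeta\le\xi+O(mn)$. With Theorem 1, this settles two medians.

For (2), cut each of the $\pi$ parts at the ends of linear pieces. If the chosen objective is strictly monotone on the part, also cut wherever its value equals its value at an endpoint of a frontier segment. Between consecutive cuts the efficient set is connected or empty. ■

### 3.2 A template network

The template has two disjoint node sets $U,V$ and a set of **main edges** $uv$ with $u\in U$, $v\in V$. It also has **hubs** $A_j,B_j$ for $j=0,\dots,J$. Each $A_j$ is joined to all of $U$, and each $B_j$ to all of $V$. For $j\ge1$ we add the edges $A_0A_j$ and $B_0B_j$. Finally there are **clients**. A client $c$ has a class $j=j(c)\ge1$ and is joined to $A_j$, to $B_j$, or to both.

The lengths are as follows.

| Edge | $e=uv$ | $uA_j$ | $vB_j$ | $A_0A_j,\ B_0B_j$ | $cA_j$ | $cB_j$ |
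|---|---|---|---|---|---|---|
| Length | $6+\varepsilon^2h_e$ | $1+\varepsilon a_{uj}$ | $1+\varepsilon b_{vj}$ | $1$ | $\ell_c+\varepsilon a_c$ | $\ell_c+\varepsilon b_c$ |

Here $\ell_c\ge\frac52$, and the **offsets** $h,a,b$ are real numbers. The number $\varepsilon>0$ is chosen sufficiently small after the offsets have been fixed.

Let $x_e(t)$ be the point of $e=uv$ at distance $3+\varepsilon t$ from $u$. The **core** consists of these points for $|\varepsilon t|<\frac14$. For a core point $x=x_e(t)$,
$$d(x,A_j)=4+\varepsilon(a_{uj}+t),\qquad d(x,B_j)=4+\varepsilon(b_{vj}-t)+\varepsilon^2h_e.\tag{3}$$
Indeed, up to $O(\varepsilon)$, the direct routes have length at most $4\frac14$ and all other routes have length at least $4\frac34$. A client is reached through one of its hubs.

We verify the following condition in each construction.

> **(L)** At $\varepsilon=0$, the midpoints of the main edges have a common criterion vector $z^0$, and no other point satisfies $f(x)\le z^0$.

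Identify points for different $\varepsilon$ by their relative positions on the edges. Then $f$ is continuous in $(x,\varepsilon)$. By compactness, (L) has the following consequence: for $t$ in a fixed bounded set and small $\varepsilon$, every $x$ with $f(x)\le f(x_e(t))$ lies in the core.

Put $s=\lfloor c_0\sqrt m\rfloor$, and let $N$ be the largest multiple of $2s$ not exceeding $2c_0n$. Thus $s^2=\Theta(m)$ and $N=\Theta(n)$. Every construction has $O(N)$ nodes and $O(s^2+N)$ edges, so it fits the size limits when $c_0$ is a small absolute constant.

Several constructions have $s^2$ **target edges**. These form a complete bipartite graph on $s+s$ nodes that meet no other main edge. Except in Section 5.4, they all carry the same data, so automorphisms of the instance permute them transitively. The remaining main edges are then called **cutting edges**.

It is convenient to let an objective **ignore** nodes, meaning that they are left out of its sum, maximum or minimum. The next lemma restores positive weights.

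Call a core point $x$ **firm** if both of the following hold:

- Near $x$, the two objectives are affine, with nonzero slopes of opposite signs.
- The inequality $f(x')\le f(x)$ holds only for images $x'$ of $x$ under automorphisms of the instance.

The ratio of the two slopes is the **trade-off** at $x$.

**Lemma 2** *Consider finitely many core points, each either firm or strictly dominated by a core point. The ignored nodes can be given positive weights so that:*

*(a) The firm points are efficient and the others are not. If there is no sum objective, this also holds with "efficient" in place of "firm".*

*(b) If the firm points have distinct values of $f^1$, and the trade-off changes $K$ times in the order of these values, then $\zeta\ge K$.*

**Proof:** Give the ignored nodes a common small weight in a center, and a common large weight in an anti-center. This leaves $f$ unchanged on the core and does not decrease it elsewhere. Firmness, efficiency and dominance within the core are preserved.

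In a sum objective, give all ignored nodes weight $\theta$. Automorphisms are preserved, and values and slopes change by $O(\theta)$. So strict dominance persists for small $\theta$.

Let $x$ be firm, and let $I$ be an open subedge around $x$ on which the original objectives are affine. Outside the automorphic images of $I$, the function $\max_q(f^q(\cdot)-f^q(x))$ has a positive minimum. For small $\theta$, a point near $x$ can therefore be dominated only from an image of $I$, and hence from $I$ itself. But along $I$ one objective still strictly increases while the other strictly decreases. Thus a neighborhood of $x$ is efficient.

In any representation of $\mathcal Z_{Par}$ by finitely many segments, some segment contains a nondegenerate part of the image of this neighborhood. Its slope is within $O(\theta)$ of the trade-off. Since $\mathcal Z_{Par}$ is the graph of a function, a segment serving two firm points also serves those between them. This proves (b). ■

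Efficient points of one edge that are separated by inefficient points lie in different efficient subedges. This is how we bound $\xi$ from below.

## 4 Sum objectives

### 4.1 Realizing families of convex functions

Assume that $J\ge1$ and that every class $j\ge1$ has a client. Associate with each main edge a function
$$y_{uv}(t)=\gamma_{uv}+\sum_c\delta_c\,\bigl|t-\tau_c-\mu_{u,j(c)}-\nu_{v,j(c)}\bigr|,\tag{4}$$
where $\delta_c>0$ and the other parameters are arbitrary real numbers.

**Lemma 3** *Let $T\subset\mathbb R$ be finite. Prescribe any of the four types for $f^1$, and let $f^2$ be an anti-median [a median]. There is a template instance, with ignored nodes, in which $f^1(x_e(t))=\pm(4+\varepsilon t)$ and the following hold for all $t\in T$.*

*(a) If $y_e(t)$ is not the smallest [largest] value at $t$, then $x_e(t)$ is strictly dominated by a core point.*

*(b) Suppose $y_e(t)$ is the smallest [largest] value, that this value is attained only by $e$ or only by targets, and that $y_e$ is affine near $t$. Then $x_e(t)$ is firm. Its trade-off is a fixed injective function of $y_e'(t)$.*

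**Proof:** Join every client to both of its hubs. Set
$$a_{u0}=b_{v0}=a_c=0,\quad b_c=2\tau_c,\quad a_{uj}=-2\mu_{uj},\quad b_{vj}=2\nu_{vj}\quad(j\ge1),$$
$$h_{uv}=-\gamma_{uv}-\sum_c\delta_c(\tau_c+\nu_{v,j(c)}-\mu_{u,j(c)}).$$
Define
$$X=d(\cdot,A_0),\qquad Y=d(\cdot,A_0)+d(\cdot,B_0)+\varepsilon\sum_c\delta_c\,d(\cdot,c).$$
Take $f^1=X$ for a median or center, and $f^1=-X$ otherwise. Take $f^2=\sigma Y-f^1$. For an anti-median use $\sigma=-1$ and $\ell_c=\frac52$; for a median use $\sigma=1$ and $\ell_c=4$. Both $Y+X$ and $Y-X$ have nonnegative weights, so $f^2$ has the required type.

We first check (L), so let $\varepsilon=0$.

- If $\sigma=1$, then $Y\ge d(A_0,B_0)=8$, with strict inequality on client edges.
- If $\sigma=-1$, every edge lies on a path of the form $A_0uvB_0$, $A_0uA_jcB_jB_0$ or $A_0A_jcB_jvB_0$, all of length 8. Client edges also lie on the path $A_0A_jcB_jB_0$ of length 7. So $Y\le8$, with strict inequality on client edges.

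In both cases $f^1+f^2\ge8\sigma$. Thus $f(x)\le z^0$ forces $f(x)=z^0$, that is, $d(x,A_0)=d(x,B_0)=4$. This excludes client edges. It also excludes edges of length 1, whose points are within distance 2 of $A_0$ or $B_0$. So $x$ is the midpoint of a main edge.

Now let $\Lambda=\sum_c\delta_c$. Using (3) and $\min\{a,b\}=\frac12(a+b-|a-b|)$, we find on the core
$$Y(x_e(t))=Y_0-\varepsilon^2\tilde y_e(t),\qquad \tilde y_e(t)=y_e\bigl(t-\tfrac12\varepsilon h_e\bigr)-\tfrac12\varepsilon\Lambda h_e,$$
where $Y_0$ is independent of $e$ and $t$. For small $\varepsilon$, strict inequalities between the $y_e$ on $T$ also hold for the $\tilde y_e$.

We treat $\sigma=-1$; for $\sigma=1$, replace $\tilde y$ by $-\tilde y$. In case (a), some $x_{e'}(t)$ has the same value of $f^1$ and a smaller value of $f^2$. A slight move along $e'$ gives strict dominance.

In case (b), suppose $f(x')\le f(x_e(t))$. By (L), $x'=x_{e'}(t')$ is a core point. Its value of $f^1$ is smaller by $\varepsilon|t'-t|$, so its value of $f^1+f^2$ is smaller by at least that much. Since $\tilde y_{e'}$ is $\Lambda$-Lipschitz,
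$$\tilde y_{e'}(t)-\tilde y_e(t)\le(\Lambda-1/\varepsilon)\,|t'-t|.$$
For small $\varepsilon$ this forces $t'=t$, and either $e'=e$ or both edges are targets. Finally, the trade-off is $df^2/df^1=-1\pm\varepsilon y_e'(t)$, with a fixed sign. ■

In (4), all edges share the coefficients $\delta_c$. We obtain different local shapes by letting the edges visit the same shapes in different cyclic orders.

**Lemma 4** *Let $k$ divide $N$, and let $\beta_0,\dots,\beta_{k-1}$ vanish outside $(0,1)$. Suppose there is a function $\phi$ such that each $\phi+\beta_j$ is a positive combination of four functions $|t-\tau|$. Put $g(t)=\sum_{p=0}^{N-1}\phi(t-p)$ and*
$$g_r(t)=g(t)+\sum_{p=0}^{N-1}\beta_{(p+r)\bmod k}(t-p).$$
*Then $g_r(t)=\sum_c\delta_c|t-\tau_c-\mu_{r,j(c)}|$ with $4N$ clients in $k$ classes, where $\delta_c>0$ and $\tau_c$ do not depend on $r$.*

**Proof:** The function $\phi+\beta_j$ occurs at the positions $p=ki+((j-r)\bmod k)$, $0\le i<N/k$. Put its terms into one class, with shift $(j-r)\bmod k$. ■

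To apply the lemma, recall that a continuous piecewise linear function of bounded support equals $\frac12\sum_\tau\Delta_\tau|t-\tau|$, where $\Delta_\tau$ is its slope jump at $\tau$.

### 4.2 The median: $1/G/\bullet/d(\mathcal V,G)/(\bullet,\sum)_{Par}$

**Theorem 3** *For a median paired with any of the four types, there are instances with $\xi=\Omega(mn)$ and $\zeta=\Omega(mn)$.*

**Proof:** Let $\beta$ be the continuous piecewise linear function with breakpoints $0,\frac13,\frac23,1$ that vanishes outside $(0,1)$ and equals $t-\frac12$ on $[\frac13,\frac23]$. Apply Lemma 4 with $k=2s$ and $\beta_j=j\beta$. For $\phi$ take a large multiple of $|t|+|t-\frac13|+|t-\frac23|+|t-1|$.

Use all main edges $uv$ with $0\le u,v<s$. Write $i=u+sv$, and put
$$y_{uv}=g_u+s\,g_v-\frac{i^2}{12s^2}.$$
With separate classes for the two summands, this has the form (4).

Consider one of the $N/2$ values of $p$ with $p\bmod 2s<s$. For $t=p+\frac12+z$ with $|z|<\frac16$, the function $y_{uv}$ equals
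$$iz-\frac{i^2}{12s^2}$$
plus an affine function common to all edges. At $z=i_0/(6s^2)$, where $0\le i_0<s^2$, the unique largest value belongs to $i=i_0$. The corresponding $s^2$ slopes are distinct.

By Lemma 3, each main edge has $N/2$ firm points separated by strictly dominated points. The trade-off changes at least $(s^2-1)N/2$ times. Lemma 2 completes the proof. ■

### 4.3 The anti-median: $1/G/\bullet/d(\mathcal V,G)/(\bullet,\sum_{obnox})_{Par}$

**Theorem 4** *For an anti-median paired with any of the four types, there are instances with $\zeta=\Omega(mn\,\alpha(n))$.*

**Proof:** Take $s$ segments as in [10], numbered $0,\dots,s-1$. There are abscissae $r_1<\dots<r_K$ with $K=\Omega(s\alpha(s))$ such that:

- no $r_i$ is the abscissa of an endpoint;
- the lowest segment at each $r_i$ is unique;
- the lowest segments at consecutive $r_i$ differ.

After a small perturbation, no two segments are parallel.

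Scale and translate the abscissae into $[\frac13,\frac23]$, and replace each ordinate $y$ by $-1+\omega y$, where $\omega>0$. Let the graph of $\beta_j$ run straight from $(0,0)$ to segment $j$, along that segment, and straight on to $(1,0)$. Put $\beta_j=0$ elsewhere.

As $\omega\to0$, the value $\beta_j(r_i)$ tends to $-1$ if segment $j$ spans $r_i$, and to a larger limit otherwise. For small $\omega$, the unique smallest $\beta_j$ at $r_i$ therefore belongs to the lowest segment. Moreover, $\beta_j$ is convex on $[0,1]$, with two positive slope jumps and all slopes below 4 in absolute value. Lemma 4 applies with $k=s$ and $\phi=2|t|+2|t-1|$.

For $0\le u,v<s$ put
$$y_{uv}(t)=g_u(t-Dv).$$
This has the form (4). Since $g_u(t)\to\infty$ as $|t|\to\infty$, we can choose $D>N$ so large that only edges at $v$ attain the minimum on $[Dv,Dv+N]$.

Fix $v$ and $p\in\{0,\dots,N-1\}$. On $[Dv+p,Dv+p+1]$, the $s$ edges at $v$ carry all of $\beta_0,\dots,\beta_{s-1}$, added to one common affine function. Hence the parameters $Dv+p+r_i$ give $K$ firm points with $K-1$ changes of trade-off. Lemma 2 yields
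$$\zeta\ge sN(K-1)=\Omega(s^2N\alpha(s))=\Omega(mn\,\alpha(n)).\qquad\blacksquare$$

**Theorem 5** *For an anti-median paired with any of the four types, there are instances with $\xi=\Omega(m^2n)$.*

**Proof:** Put $S=s^2$ and $t_p=t-4Sp$. Use three classes and functions
$$y(t)=\gamma+\sum_{p=0}^{N-1}\bigl(2|t_p-\theta_1|+|t_p-\theta_2|+|t_p-\theta_3|\bigr).$$
For a cutting edge $uv$ with $0\le u,v<s$, let $\theta=su+v+1$, and take $(\theta_1,\theta_2,\theta_3)=(-\theta,\theta,\theta)$ and $\gamma=-2\theta$. For the targets take $(-S,0,2S)$ and $\gamma=\frac12-4S$, and call the resulting function $y_*$. These functions have the form (4).

On every edge, summand $p$ equals $4|t_p|$ when $|t_p|\ge2S$. For $0\le t_p\le2S$, all other summands therefore cancel in the difference, and
$$y_{uv}(t)-y_*(t)=4\max\{t_p,\theta\}-2\theta-2t_p-\tfrac12=2|t_p-\theta|-\tfrac12.$$
By Lemma 3, a target point is strictly dominated at $t_p=1,\dots,S$ and firm at $t_p=\frac12,\dots,S-\frac12$. By Lemma 2, each of the $S$ targets has at least $SN$ efficient subedges. ■

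## 5 Center objectives

### 5.1 Realizing profiles

In this section $h_e=0$. We say that an objective has **profile** $F_e(t)$ if, on the core, it equals $\varepsilon F_e(t)$ plus a constant independent of $e$, $t$ and $\varepsilon$. A client of weight $w$ gets $\ell_c=H/w-4$, where $H$ is so large that all $\ell_c\ge5$. We use three kinds of profile, in which $a_u$ and $b_v$ are arbitrary numbers.

**Median profiles.** By (3), the median $d(\cdot,A_0)+2d(\cdot,B_0)$ can be given the profile $a_u+b_v-t$.

**Anti-center profiles.** The weighted distance to a client with only one hub can be given the profile $w(t+a_u)+z$ or $w(b_v-t)+z$, for any real $z$. So minus the minimum of such terms is an anti-center profile. Terms that share the numbers $a_u$, or the numbers $b_v$, can share a class. In particular, one class yields $\Phi(t+a_u)$ for any strictly increasing, concave, piecewise linear $\Phi$, using one client per piece.

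**Center profiles.** Let $(t_i,z_i)$, $1\le i\le k$, satisfy $|z_{i+1}-z_i|<w(t_{i+1}-t_i)$. We call these points **valleys**. Then
$$w(a_u+b_v)+\min_i\bigl\{z_i+w\,|t+a_u-b_v-t_i|\bigr\}\tag{5}$$
is a center profile.

To realize (5), use one class $j$ with hub offsets $2a_u,2b_v$ and clients $c_0,\dots,c_k$ of weight $w$. For $1\le i\le k$, add the edge $A_jc_i$ with offset $z_i/w-t_i$, and the edge $B_jc_{i-1}$ with offset $z_i/w+t_i$. Put
$$L_i=z_i+w(2a_u+t-t_i),\qquad R_i=z_i+w(2b_v-t+t_i),\qquad L_0=R_{k+1}=\infty.$$
The resulting profile is $\max_{0\le i\le k}\min\{L_i,R_{i+1}\}$. Since $L_i$ decreases and $R_i$ increases with $i$, this is at most $z$ exactly when some $i$ has $L_i,R_i\le z$. So it equals $\min_i\max\{L_i,R_i\}$, which is (5).

**Lemma 5** *Prescribe for each objective one profile on the cutting edges and one of the same kind on the targets. Let $T$ be a bounded interval. There is a template instance with*
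$$f(x_e(t))\ge z^0+\varepsilon F_e(t)$$
*on the core, with equality for $t\in T$. If one objective is a center, then (L) holds.*

**Proof:** For a median, choose the offsets separately on the two groups of edges. Otherwise use separate classes for the two profiles. At the hubs meant for one group, give the end nodes of the other group the offset $-K$ for a center and $+K$ for an anti-center. For large $K$, the unwanted terms are inactive on $T$. Elsewhere they can only increase the objective.

For (L), consider the clients $c_0$ and $c_k$ of a center profile at $\varepsilon=0$, and write $\ell$ for their edge length. Each has only one hub. We have $d(A_j,B_j)=8$, attained only by the paths $A_juvB_j$. Hence $d(c_0,c_k)=2\ell+8$. A point with center value at most $H$ is within $\ell+4$ of both clients, so it is the midpoint of a main edge. ■

We always take $T$ large enough to contain all parameters used in its interior. Under (L), efficiency, firmness and strict dominance can then be checked on the profile curves $F_e(t)$, $t\in\mathbb R$. Lemma 2 supplies the positive weights. The target profile is denoted by $F_*$.

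### 5.2 The anti-center: $1/G/\bullet/d(\mathcal V,G)/(\max_{obnox},\bullet)_{Par}$

**Theorem 6** *For an anti-center paired with a median or an anti-center, there are instances with $\xi=\Omega(mn^2)$ and $\zeta=\Omega(n^2)$.*

**Proof:** Use $N$ cutting edges $uv_0$, $u=1,\dots,N$. Put $D=4N$ and $\lambda_i(z)=2iz-Di(i+1)$ for $1\le i\le2N$. Define the strictly increasing convex functions
$$\rho_u(z)=\max_i\{\lambda_i(z)-(-1)^iu\},\qquad \rho_*(z)=\tfrac14+\max_{i\text{ even}}\tfrac12\bigl(\lambda_{i-1}(z)+\lambda_i(z)\bigr).$$
Since $\rho_u^{-1}(t)=\min_i\lambda_i^{-1}(t+(-1)^iu)$, the function $-\rho_u^{-1}$ is an anti-center profile with two classes. Likewise, $-\rho_*^{-1}$ needs one class. Use these profiles for $f^1$.

For $f^2$ take the median $d(\cdot,A_0)$ or the anti-center $-d(\cdot,B_0)$, with zero offsets. Both have profile $t$. The profile curves are thus $\{(-z,\rho(z))\}$, with $\rho=\rho_u$ or $\rho=\rho_*$.

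To check (L), note that all clients are attached to $A$-hubs only. At $\varepsilon=0$, the inequality $f^1\le-H$ excludes client edges and all points at distance less than 4 from $A_1$. What remains are the midpoints and the points on their $V$-side. The latter have $d(x,A_0)>4$ and $d(x,B_0)<4$, so $f^2$ excludes them.

In $\rho_u$, term $i$ minus term $i-1$ is $2(z-Di-(-1)^iu)$. In $\rho_*$, term $i+2$ minus term $i$ is $4(z-D(i+1))$. For even $i$ and $Di\le z\le Di+N$, it follows that $\rho_u$ is given by term $i-1$ or $i$, and $\rho_*$ by term $i$. Hence
$$\rho_u(z)-\rho_*(z)=|z-Di-u|-\tfrac14.$$
A target point is therefore strictly dominated at $z=Di+u$. At $z=Di+u-\frac12$, every $\rho_{u'}$ exceeds $\rho_*$. As all these functions are strictly increasing, that point is firm.

Thus $\xi\ge s^2N^2$, and (2) gives the bound on $\zeta$. ■

### 5.3 The center: $1/G/\bullet/d(\mathcal V,G)/(\max,\bullet)_{Par}$

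**Theorem 7** *For a center paired with a median or an anti-center, there are instances with $\xi=\Omega(m^2n)$. For two centers, there are instances with $\xi=\Omega(m^2n^2)$. In all three cases these instances have $\zeta=\Omega(mn)$.*

**Proof:** Use cutting edges $uv$ with $0\le u,v<s$. Put $D=20sN$, and let $P\ge4s$ be specified below. For the first objective use (5) with $w=2$, $a_u=2u$, $b_v=Dv$ and valleys $(Pi,4si)$, $0\le i<N$. Then
$$F^1_{uv}(t)=\min_i\{z_{uvi}+2|t-t_{uvi}|\},$$
where
$$z_{uvi}=4u+4si+2Dv,\qquad t_{uvi}=Dv-2u+Pi.$$
The $z_{uvi}$ form a set $\Gamma$ of $s^2N$ distinct multiples of 4 in $[0,R-4]$, where $R=2Ds$.

We will arrange that, for all $u,v,i$ and $t$,
$$F^2_{uv}(t)\ge-z_{uvi}-|t-t_{uvi}|,\quad\text{with equality at }t=t_{uvi}.\tag{6}$$
Then the cutting edges attain $(z,-z)$ for each $z\in\Gamma$, and each of their vectors is at least a vector of the form (1). The targets will have coordinate sum at least 1, so Example 2.1 applies.

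*Median.* Take $P=4s$ and $F^2_{uv}(t)=-(t+6u+Dv)$. Substitution gives (6). Take $F_*(t)=(|t|,1-t)$. For each $z\in\Gamma$, a target point is strictly dominated at $t=z+\frac12$ and firm at $t=z+3$. Hence $\xi\ge s^4N$.

*Anti-center.* Again take $P=4s$. Let $\psi(y)=y+Dv$ on $[Dv,Dv+D/2]$ for $0\le v<s$. Extend $\psi$ continuously, with slope 3 between these intervals and slope 1 beyond them.

Let $\Phi_*$ be a strictly increasing piecewise linear function whose slope is divided by 3 at each point $\psi(Dv+D/2)$ and changes nowhere else. Both $\Phi_*$ and $\Phi=\Phi_*\circ\psi$ are concave, with $O(s)$ pieces. Put $r_v=Dv+4sN$, and take
$$F^2_{uv}(t)=-\min\{\Phi(t+6u),\ \Phi(r_v+6s)+r_v-t\},\qquad F_*(t)=(|t|,-\Phi_*(t-1)).$$

For $t\le r_v$ the minimum equals its first term. For every $t$ it is at most $\Phi(\min\{t+6u,\,r_v+6s\})$. Now $r_v+6s\le Dv+D/2$, and $\psi(y)\le y+Dv$ for all $y\le Dv+D/2$. Therefore
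$$F^2_{uv}(t)\ge-\Phi_*(t+6u+Dv).$$
Equality holds at $t_{uvi}$, because $t_{uvi}\le r_v$ and $t_{uvi}+6u\in[Dv,Dv+D/2]$.

Apply the strictly increasing map $z\mapsto-\Phi_*^{-1}(-z)$ to the second coordinate. This preserves dominance, yields (6), and turns $F_*$ into $(|t|,1-t)$. So again $\xi\ge s^4N$.

*Center.* Take $P=3D-4s$. For $F^2_{uv}$ use (5) with $w=1$, $a_u=-u$, $b_v=(D-P)v$ and valleys $(Pj-3s,\,-4sj-3s)$, $0\le j<N+s$.

At $t=t_{uvi}$, the expression inside the absolute value is $P(i+v-j)+3(s-u)$. Since $P>10s$, the minimum is attained at $j=i+v$. Hence
$$F^2_{uv}(t_{uvi})=-u+(D-P)v-4s(i+v)-3s+3(s-u)=-z_{uvi}.$$
As $F^2_{uv}$ is 1-Lipschitz, (6) follows.

For the targets, let $p$ range over $0,\dots,2N-1$ and take
$$F^1_*(t)=\min_{p\text{ even}}|t-pR|,\qquad F^2_*(t)=1-R+\min_{p\text{ odd}}|t-pR|.\tag{7}$$
Their sum is at least 1 everywhere. It equals 1 on each **passage** $[pR,(p+1)R]$, $0\le p\le2N-2$. On each of the $N$ passages with even $p$, $F^1_*$ increases from 0 to $R$. By Example 2.1, each target has at least $N|\Gamma|$ efficient subedges. Hence $\xi\ge s^4N^2$.

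In all three cases, (2) gives the bound on $\zeta$. ■

### 5.4 Three objectives without ties

By repeating an objective, Theorem 7 extends to any fixed number $Q\ge2$ of centers. A third objective also allows us to dispense with ties.

**Theorem 8** *For two centers and one median, there is a graph with at most $n$ nodes and $m$ edges on which $\xi=\Omega(m^2n^2)$ for a nonempty open set of lengths and weights.*

**Proof:** Start from the two-center instance of Theorem 7. Index the targets by $uv$ with $0\le u,v<s$, and put $k=su+v$. For a small $\eta>0$, modify both profiles (7) by using $a_u=2N\eta su$ and $b_v=2N\eta v$ in (5), and by raising the valley at $pR$ by $\eta p$. On passage $p$ of target $k$, at distance at least $\frac12$ from its ends,
$$F^1+F^2=1+\eta(4Nk+2p+1).$$
This is strictly increasing in the lexicographic order of $(k,p)$.

Give the median the profile $-t-2NRk$ on target $k$, and $-t-K$ on the cutting edges, with $K$ large. The points of Example 2.1 that were strictly dominated remain so in all three objectives.

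Let $x$ be the point of a passage with $F^1=z+3$, where $z\in\Gamma$. At $\eta=0$, the only profile points at least as good in the first two objectives are the corresponding points of the passages. Since $F^1\to\infty$ as $|t|\to\infty$, for small $\eta$ any point at least as good as $x$ lies close to one of these. There are three possibilities:

- On an earlier passage, it has a larger $F^3$.
- On a later passage, it has a larger $F^1+F^2$.
- On the same passage, the two centers move in opposite directions.

So no other profile point is at least as good as $x$. Lemma 5, whose proof treats each objective separately, transfers this to a network.

Near $x$, each center is determined by a unique client, reached through a unique end of the edge. The opposite signs of the two slopes therefore survive all small changes of lengths and weights. The compactness argument of Lemma 2, now without automorphisms, shows that $x$ remains efficient when the ignored nodes receive weights and under all further small changes. Strict dominance also persists. Thus $\xi\ge s^4N^2$ on an open set. ■

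## 6 Concluding remarks

The ten bicriteria models of [5] fall into four classes by the size of their efficient sets. On dense networks the worst cases have order $n^3$, $n^4$, $n^5$ and $n^6$. The resulting time bounds apply to algorithms that list the efficient subedges or the frontier segments. They do not exclude shorter implicit descriptions, and they do not conflict with the small efficient sets observed on random bicriteria instances in [5].

The order of the frontier size is settled for five pairs, including all three pairs of sum objectives. For four further pairs it is determined up to the factor $\alpha(n)$. For two anti-centers, the gap between $\Omega(n^2)$ and $O(mn\,\alpha(n))$ remains open.
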